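\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,times}
\usepackage{natbib}
\usepackage[small]{titlesec}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cts}{\textnormal{\textsc{cts}}}

\title{\bf A Simpler Analysis of Context Tree Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the redundancy bound of Veness, Ng, Hutter and Bowling for Context Tree Switching.
The proof follows one number through a run of the algorithm: the product of the weights currently given to the bits that describe a competing tree.
Each symbol changes this number along a single path, where the changes telescope.
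The bound is recovered in full, with the same constants and an exact description of when it is strict.
The argument is self-contained, down to the bound for the Krichevsky-Trofimov estimator, and it also applies to trees that change over time.
\end{abstract}

\section{Introduction}

Context Tree Switching (CTS), due to \citet{cts}, is a sequential method for predicting and compressing binary data.
It keeps the data structure of Context Tree Weighting (CTW) \citep{ctw}, but lets each node switch over time between its own prediction and that of its children.
The main theorem of \citet{cts}, their Theorem 3, limits the price of this freedom.
Against any tree source of depth $d$, and on any sequence of length $n$, the guarantee for CTS exceeds that for CTW by only $(d+1)\log_2 n$ bits.

The original proof, which is the simplest earlier one we know of, bounds a mixture over switching sequences at every node, expands these bounds recursively through the tree, and then regroups the resulting prior probabilities by depth.
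This paper replaces all three stages with a calculation of what one symbol does to one product of weights.
The complete argument for this is the first paragraph of Appendix C.

\section{Background}

We follow the notation of \citet{cts} where possible.
Strings are binary, $\epsilon$ is the empty string, and $l(c)$ is the length of $c$.
Fix a depth $D\ge0$, a sequence $x_{1:n}=x_1\dots x_n$ with $n\ge1$, and $D$ initial bits $x_{1-D}\dots x_0$ that are not coded.
A \emph{context} is a string of length at most $D$.
The contexts \emph{active} at time $t$ are $c_0:=\epsilon$ and $c_j:=x_{t-j}\dots x_{t-1}$ for $1\le j\le D$.
We write $x^c_{1:t}$ for the subsequence of $x_{1:t}$ seen at the times when $c$ is active.
Empty products and $0^0$ equal $1$, and $-\log_2 0=\infty$.

\subsection{Prediction Suffix Trees}

Consider a tree of contexts with root $\epsilon$, in which each internal node $c$ has the two children $0c$ and $1c$.
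Such a tree is identified with its set of leaves $\cS$.
Its depth is $d(\cS):=\max_{s\in\cS}l(s)$, and $\cC_D$ is the class of all these trees.
At any time exactly one leaf is active, and the active internal nodes are its ancestors.

A Prediction Suffix Tree adds parameters $\Theta_\cS=(\theta_s)_{s\in\cS}\in[0,1]^\cS$.
If $x^s_{1:n}$ contains $a_s$ zeroes and $b_s$ ones, it gives the data probability
\[
\Pr(x_{1:n}\mid\cS,\Theta_\cS):=\prod_{s\in\cS}\theta_s^{b_s}(1-\theta_s)^{a_s}.
\]

\paragraph{Structure Cost}
The code of \citet{ctw} describes $\cS$ by a $1$ for each internal node and a $0$ for each leaf of depth less than $D$.
It will help to record which node each bit belongs to.

\begin{defn}
The code bits of $\cS\in\cC_D$ are the elements of
\[
\cB(\cS):=\{(c,1): c\text{ is an internal node of }\cS\}\cup\{(s,0): s\in\cS,\ l(s)<D\}.
\]
The cost of $\cS$ is $\Gamma_D(\cS):=|\cB(\cS)|$.
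\end{defn}

\paragraph{Parameter Cost}
After $a$ zeroes and $b$ ones, the KT estimator \citep{kt} predicts a one with probability $(b+\frac12)/(a+b+1)$.
Multiplying its predictions along a string $y$ with $a$ zeroes and $b$ ones gives
\begin{equation}\label{eq:kt}
\xi_{KT}(y)=\frac{(2a)!\,(2b)!}{4^{a+b}\,a!\,b!\,(a+b)!}.
\end{equation}
Running one estimator at each leaf gives $\Pr(x_{1:n}\mid\cS):=\prod_{s\in\cS}\xi_{KT}(x^s_{1:n})$.
Let $\gamma(k):=k$ for $0\le k<1$ and $\gamma(k):=\frac12\log_2k+1$ for $k\ge1$.
The next bound is classical, and \citet{cts} quote it.
We include a short proof so that nothing is assumed.

\begin{lem}[\citealp{ctw}]\label{lem:param}
For all $\cS\in\cC_D$ and $\Theta_\cS\in[0,1]^\cS$,
\[
-\log_2\Pr(x_{1:n}\mid\cS)\le|\cS|\,\gamma\bigl(\tfrac{n}{|\cS|}\bigr)-\log_2\Pr(x_{1:n}\mid\cS,\Theta_\cS).
\]
\end{lem}
\begin{proof}
This is proved in Appendix B.
\end{proof}

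\subsection{Context Tree Switching}

CTS attaches a positive number $P_c(t)$ to each context $c$ and time $t\ge0$.
At depth $D$ it is $P_c(t):=\xi_{KT}(x^c_{1:t})$.
For $l(c)<D$, let $t_1<t_2<\cdots$ be the times at which $c$ is active.
At time $t_k$ the node has two predictions to choose from,
\[
r_k(0):=\frac{\xi_{KT}(x^c_{1:t_k})}{\xi_{KT}(x^c_{1:t_k-1})},
\qquad
r_k(1):=\frac{P_{0c}(t_k)\,P_{1c}(t_k)}{P_{0c}(t_k-1)\,P_{1c}(t_k-1)}.
\]
Let $w_c$ be the law of a Markov chain on $\{0,1\}$ whose first state is uniform, and which changes state between steps $k$ and $k+1$ with probability $1/(t_k+1)$.
If $c$ has been active $m$ times by time $t$, then
\begin{equation}\label{eq:def}
P_c(t):=\sum_{i_{1:m}\in\{0,1\}^m}w_c(i_{1:m})\prod_{k=1}^m r_k(i_k),
\end{equation}
which is $1$ when $m=0$.
The probability that CTS assigns to the data is $\cts_D(x_{1:n}):=P_\epsilon(n)$.

\paragraph{Algorithm}
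\citet[Section 3.1]{cts} compute Equation \ref{eq:def} by keeping two weights $k_c$ and $s_c$ at each node.
Algorithm \ref{alg:cts} is their procedure with these weights divided by their sum.
Each round has a \emph{Bayes step} and a \emph{switch step}.
Both keep $u_c(0)$ and $u_c(1)$ positive with sum $1$.
The product of the $n$ outputs is $\cts_D(x_{1:n})$; Appendix A contains this routine check.

\begin{algorithm}[ht]
\small
\caption{\textsc{Context Tree Switching, with normalized weights}}\label{alg:cts}
\begin{algorithmic}[1]
\REQUIRE Weights $u_c(0)=u_c(1)=\frac12$ for every context $c$ with $l(c)<D$
\FOR{$t=1$ to $n$, with active contexts $c_0,\dots,c_D$}
  \STATE $q_j\leftarrow\xi_{KT}(x^{c_j}_{1:t})\,/\,\xi_{KT}(x^{c_j}_{1:t-1})$ for $0\le j\le D$
  \STATE $p_D\leftarrow q_D$
  \STATE $p_j\leftarrow u_{c_j}(0)\,q_j+u_{c_j}(1)\,p_{j+1}$ for $j=D-1,\dots,0$
  \STATE Output $p_0$
  \STATE \emph{Bayes step:} $u_{c_j}(0)\leftarrow u_{c_j}(0)\,q_j/p_j$ and $u_{c_j}(1)\leftarrow u_{c_j}(1)\,p_{j+1}/p_j$ for $0\le j<D$
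  \STATE \emph{Switch step:} $u_{c_j}(i)\leftarrow\frac{t}{t+1}u_{c_j}(i)+\frac1{t+1}u_{c_j}(1-i)$ for $0\le j<D$, simultaneously for $i=0,1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Discussion}
The switch step belongs to the family of Fixed-Share updates \citep{hw}, and reached CTS by way of the switch distribution of \citet{egr}.
\citet{skip} extend CTS and its regret analysis to trees that skip parts of the context.
\citet{hpf} gives a general version of the node-by-node argument for hierarchical partitions, in which local regret bounds are added up by induction on the partition.

Our proof joins two other existing ideas.
From online learning it takes the method of bounding regret by following the normalized weight of the competitor; see for example \citet{bw}.
From the Bayesian view of CTW it takes the choice of that weight.
Without switching, the posterior probability of a tree is a product of local stopping and branching probabilities; see \citet{wnv} and \citet[Equation 3.2]{pk}.
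We use the same product for CTS, without needing it to be a posterior.
We have not found this argument for CTS in the literature.

\section{The Weight of a Tree}

The numbers $u_c(0)$ and $u_c(1)$ express how strongly the algorithm favors stopping or branching at $c$.
A tree is a list of such decisions, so we define its current \emph{weight} to be
\begin{equation}\label{eq:weight}
W(\cS):=\prod_{(c,i)\in\cB(\cS)}u_c(i).
\end{equation}
This starts at $2^{-\Gamma_D(\cS)}$ and never exceeds $1$.
A Bayes step multiplies it by exactly the ratio of the prediction of $\cS$ to that of CTS, and a switch step can lower it only slightly.
So $\cS$ cannot predict much better than CTS, since its weight would then pass $1$.

\subsection{Fixed Trees}

Keeping track of the constants gives the theorem of \citet{cts}.

\begin{thm}\label{thm:main}
For every $n\ge1$, $x_{1:n}\in\{0,1\}^n$, $D\ge0$, $\cS\in\cC_D$ and $\Theta_\cS\in[0,1]^\cS$,
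\begin{equation}\label{eq:main}
-\log_2\cts_D(x_{1:n})\le\Gamma_D(\cS)+[d(\cS)+1]\log_2n+|\cS|\,\gamma\bigl(\tfrac n{|\cS|}\bigr)-\log_2\Pr(x_{1:n}\mid\cS,\Theta_\cS).
\end{equation}
Equality holds if and only if $D=0$, $n=1$ and $\Pr(x_1\mid\cS,\Theta_\cS)=1$.
\end{thm}
\begin{proof}
This is proved in Appendix C.
\end{proof}

\citet{cts} state the bound with $<$ in their main text and prove it with $\le$ in their appendix.
Theorem \ref{thm:main} gives the strict form in every case where it is true.
Their Corollary 1 follows at once, because arithmetic coding adds at most two bits to $-\log_2\cts_D(x_{1:n})$.

\begin{corollary}
With arithmetic coding, the redundancy of CTS relative to any source $(\cS,\Theta_\cS)$ with $\cS\in\cC_D$ is at most $\Gamma_D(\cS)+[d(\cS)+1]\log_2n+|\cS|\,\gamma\bigl(\tfrac n{|\cS|}\bigr)+2$ bits.
\end{corollary}

\paragraph{The Switching Rate}
The proof needs only that the rate applied at a node after time $t$ is at most $1/(t+1)$.
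It therefore also covers the other natural reading of Equation \ref{eq:def}, in which the rate between visits $k$ and $k+1$ is $1/t_{k+1}$.

\subsection{Changing Trees}

CTS was motivated by the possibility that the best tree changes as data arrives, but Theorem \ref{thm:main} concerns a single tree.
Since our proof treats one symbol at a time, the tree can be replaced between symbols.
The next result is a by-product and is not needed for Theorem \ref{thm:main}.

\begin{thm}\label{thm:track}
Let $\cS_1,\dots,\cS_n\in\cC_D$ have depth at most $d$, and let $m_t:=|\cB(\cS_t)\setminus\cB(\cS_{t-1})|$ for $t\ge2$.
Let $\rho_t:=\xi_{KT}(x^s_{1:t})/\xi_{KT}(x^s_{1:t-1})$, where $s$ is the leaf of $\cS_t$ active at time $t$.
Then
\[
-\log_2\cts_D(x_{1:n})\le\Gamma_D(\cS_1)+(d+1)\log_2n+\sum_{t=2}^nm_t\log_2t-\sum_{t=1}^n\log_2\rho_t.
\]
\end{thm}
\begin{proof}
This is proved in Appendix D.
\end{proof}

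For example, splitting one leaf has $m_t\le3$ and merging two sibling leaves has $m_t=1$, however large the tree is.
The competing KT estimators keep their counts when the tree changes, so this is a bound for changing structure and not for changing parameters.
For variants of CTW designed for non-stationary data, see \citet{mattern}.

\section{Comparison with the Original Proof}

Table \ref{tbl:compare} lists the steps in Appendix C of \citet{cts} beside what replaces them.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.19\textwidth}|p{0.41\textwidth}|p{0.29\textwidth}|}
\hline
Task & \citet{cts} & This paper\\
\hline\hline
Relating CTS to $\cS$ & Bound the mixture at each node in three cases, then expand recursively through the tree & Ratios cancel along one path\\
\hline
$\Gamma_D(\cS)$ & Extract it from the switching priors, distinguishing visited and unvisited nodes & The initial value of $W(\cS)$\\
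\hline
$[d(\cS)+1]\log_2n$ & Use the symmetry of the priors, regroup them by depth, and merge the visits at each depth & At most $d(\cS)+1$ factors change per symbol\\
\hline
Parameter cost & Quoted from \citet{ctw} & Proved in Appendix B\\
\hline
\end{tabular}
\caption{Where each part of the bound comes from}\label{tbl:compare}
\end{table}

Both proofs rest on the insight of \citet{cts} that the switching rate should follow global time, so that its cost depends on the depth of the tree and not on its size.
Both also need the standard equivalence between the mixture and the algorithm in order to cover the two descriptions of CTS.
The saving comes from working with the algorithm.
Once that is done, the analysis involves no switching sequences, no record of when each node was visited, and no recursion over the tree.

\section{Conclusion}

This paper has derived the redundancy bound for Context Tree Switching from the evolution of a single product of weights.
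The proof keeps the constants and the generality of the original result, settles its case of equality, and extends in a few lines to changing trees.

The KT estimator matters only through Lemma \ref{lem:param}, since Equation \ref{eq:key} below holds for any positive predictions $q_j$, with $\Pr(x_{1:n}\mid\cS)$ read as the product of those made at the active leaves.
A bound for another local estimator, such as one for piecewise stationary data, can therefore be substituted directly.

\appendix

\section*{Appendix A. Correctness of Algorithm \ref{alg:cts}}

This is the usual forward recursion for a Markov chain, as in Appendix A of \citet{cts}.
Fix a context $c$ with $l(c)<D$, and put $f_k(i):=\sum_{i_{1:k-1}}w_c(i_{1:k-1}i)\prod_{h<k}r_h(i_h)$.
Then $f_1(i)=\frac12$, and Equation \ref{eq:def} and the Markov property give
\begin{gather*}
P_c(t_k-1)=f_k(0)+f_k(1),\qquad P_c(t_k)=f_k(0)\,r_k(0)+f_k(1)\,r_k(1),\\
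f_{k+1}(i)=\tfrac{t_k}{t_k+1}f_k(i)\,r_k(i)+\tfrac1{t_k+1}f_k(1-i)\,r_k(1-i).
\end{gather*}
Set $p_j:=P_{c_j}(t)/P_{c_j}(t-1)$ at time $t$, and set $u_c(i):=f_k(i)/(f_k(0)+f_k(1))$ when $c$ has completed $k-1$ visits.
We check that these values obey the algorithm.
The initial weights and line 3 are immediate.
Let $c=c_j$ and $t=t_k$.
The value at the inactive child does not change, so $r_k(0)=q_j$ and $r_k(1)=p_{j+1}$.
Dividing the second identity by the first gives line 4.
Dividing the third by $f_{k+1}(0)+f_{k+1}(1)=P_c(t_k)=p_jP_c(t_k-1)$ gives lines 6 and 7.
Hence the outputs are $P_\epsilon(t)/P_\epsilon(t-1)$, whose product is $\cts_D(x_{1:n})$. \qed

\section*{Appendix B. Proof of Lemma \ref{lem:param}}

\begin{proof}
Let $y$ have $a$ zeroes and $b$ ones, and put $m:=a+b$ and $L:=\theta^b(1-\theta)^a$.
We first show that $\xi_{KT}(y)\ge2^{-\gamma(m)}L$ for all $\theta\in[0,1]$.
This is trivial for $m=0$.
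For $m\ge1$ it suffices to take $\theta=b/m$, which maximizes $L$.
Let $X$ and $Y$ be independent $\mathrm{Binomial}(m,b/m)$ variables.
Their most likely value is $b$, so conditioning on $Y$ gives
\[
\binom{2m}{2b}L^2=\Pr(X=2b-Y)\le\Pr(X=b)=\binom mbL.
\]
By Equation \ref{eq:kt}, and since $(1-\frac1{2k})^2\ge\frac{k-1}k$,
\[
\xi_{KT}(y)=\frac{\binom mb}{\binom{2m}{2b}}\cdot\frac{\binom{2m}m}{4^m}
\ \ge\ L\cdot\frac12\prod_{k=2}^m\Bigl(1-\frac1{2k}\Bigr)
\ \ge\ \frac L{2\sqrt m}=2^{-\gamma(m)}L.
\]
Now multiply this bound over the strings $x^s_{1:n}$ for $s\in\cS$, whose lengths $n_s$ sum to $n$.
The function $\gamma$ is concave, being continuous with slope $1$ up to $k=1$ and slope $1/(2k\ln2)<1$ afterwards.
Thus $\sum_s\gamma(n_s)\le|\cS|\,\gamma(n/|\cS|)$, and the lemma follows.
\end{proof}

\section*{Appendix C. Proof of Theorem \ref{thm:main}}

\begin{proof}
Follow the weight $W:=W(\cS)$ of Equation \ref{eq:weight} through Algorithm \ref{alg:cts}, starting from $W=2^{-\Gamma_D(\cS)}$.
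In round $t$, let $c_\ell$ be the active leaf of $\cS$.
The only factors of $W$ that can change are $u_{c_0}(1),\dots,u_{c_{\ell-1}}(1)$ and, if $\ell<D$, $u_{c_\ell}(0)$.
The Bayes step therefore multiplies $W$ by
\[
\frac{p_1}{p_0}\cdot\frac{p_2}{p_1}\cdots\frac{p_\ell}{p_{\ell-1}}\cdot\frac{q_\ell}{p_\ell}=\frac{q_\ell}{p_0},
\]
which is also correct for $\ell=D$ because $q_D=p_D$.
The switch step multiplies each of these at most $d(\cS)+1$ factors by at least $\frac t{t+1}$.
Over the $n$ rounds, the numbers $q_\ell$ multiply to $\Pr(x_{1:n}\mid\cS)$ and the numbers $p_0$ multiply to $\cts_D(x_{1:n})$.
Since $\prod_{t=1}^{n-1}\frac t{t+1}=\frac1n$, just after the $n$th Bayes step we have
\begin{equation}\label{eq:key}
1\ \ge\ W\ \ge\ 2^{-\Gamma_D(\cS)}\;n^{-[d(\cS)+1]}\;\frac{\Pr(x_{1:n}\mid\cS)}{\cts_D(x_{1:n})}.
\end{equation}
Taking logarithms and applying Lemma \ref{lem:param} gives Equation \ref{eq:main}.

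It remains to decide when equality holds.
If $D\ge1$, then $W$ is a nonempty product of numbers in $(0,1)$, so the first inequality in Equation \ref{eq:key} is strict.
If $D=0$, then $W=1$ and the right side of Equation \ref{eq:key} is $1/n$, so the second inequality is strict for $n\ge2$.
If $D=0$ and $n=1$, then Equation \ref{eq:main} reads $1\le1-\log_2\Pr(x_1\mid\cS,\Theta_\cS)$.
\end{proof}

\section*{Appendix D. Proof of Theorem \ref{thm:track}}

\begin{proof}
Argue as in Appendix C, following $W(\cS_t)$ during round $t$.
The switch step of round $t'$ leaves each weight it updates at least $1/(t'+1)$, and weights never updated equal $\frac12$.
So every weight is at least $1/t$ at the start of round $t\ge2$.
Passing from $W(\cS_{t-1})$ to $W(\cS_t)$ at that moment removes factors that are at most $1$, and inserts $m_t$ factors that are at least $1/t$.
Equation \ref{eq:key} therefore becomes
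\[
1\ \ge\ 2^{-\Gamma_D(\cS_1)}\;n^{-(d+1)}\;\Bigl(\prod_{t=2}^nt^{-m_t}\Bigr)\frac{\prod_{t=1}^n\rho_t}{\cts_D(x_{1:n})},
\]
and taking logarithms gives the result.
\end{proof}

\end{document}
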